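# The Asymptotically Exact Stochastic Acceleration Factor of a Random Minibatch Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Egiazarian, Golbabaee and Davies measure the benefit of minibatch gradient methods on a linear inverse problem by the stochastic acceleration (SA) factor. Their lower bound for a random partition can be off by a nearly logarithmic factor. We determine the SA factor of a random partition, including its leading constant, for arbitrary forward operators. The answer is a deterministic min–max formula, obtained from the Courant–Fischer formula by allowing the measurements to be reweighted within an entropy budget. Its relative error tends to zero, except possibly when the random partition is already within a doubly logarithmic factor of a ceiling that no partition can exceed. We deduce bounds in terms of the full eigenspectrum and of the coherence of logarithmically many measurements, and we compute the limiting SA factor of image deblurring.

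## 1. Introduction

Consider a least-squares problem with forward operator $A\in\mathbb R^{n\times d}$ and rows $a_1,\dots,a_n$. Split the rows into $K$ equal minibatches $\bar S=[S_1,\dots,S_K]$, with subsampling operators $S^1,\dots,S^K$. Tang et al. [1] relate the gain of stochastic over deterministic gradient methods to the *SA factor*
$$\Upsilon(A,\bar S,K)=\frac{KL_f}{L_b}=\frac{\|A\|^2}{M},\qquad M:=\max_{k\in[K]}\|S^kA\|^2 ,$$
where $L_f$ and $L_b$ are the Lipschitz constants of the full and minibatch gradients.

Write $\varepsilon=\max_i\|a_i\|_2^2$. For a uniform random partition and $\|A\|^2/\varepsilon\le K\le\min(n,d)$, they prove, following [2], that
$$\Upsilon\ge\Big(\frac1K+\delta\,\frac{\varepsilon}{\|A\|^2}\Big)^{-1}\quad\text{with probability at least }1-d^2(e/\delta)^\delta. \tag{1.1}$$
This needs $\delta\gtrsim\log d/\log\log d$, and their upper bound on $\Upsilon$ does not match it. In their experiments the theorem requires $\delta=15$, while $\delta=2$ fits much better. They also ask whether the restriction on $K$ can be dropped.

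The matrix Chernoff inequality [3] removes the restriction on $K$, but not the slack. General bounds for random submatrices [4, 5] carry a logarithm as well. Under incoherence or moment assumptions, the logarithm can be removed up to constant factors [6, 7]. The sharp inequalities of Brailovskaya and van Handel [8] and Tropp [9] have error terms of size at least $\varepsilon\log d$, so they identify $M$ only when $M\gg\varepsilon\log d$. In that regime $\Upsilon$ is simply close to $K$.

For matrices with independent entries, two-sided estimates up to constants are known [10, 11, 12]. Leading constants at the logarithmic scale are known in special models, such as Erdős–Rényi graphs [13]. Finally, the Kadison–Singer theorem [14] and its recent algorithmic versions [15, 16, 17] produce good partitions, but do not describe a random one.

This leaves two questions. What is the SA factor of a random partition of a given operator? Which property of the operator decides it?

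### 1.1 Highlights of this work

#### 1.1.1 A formula for the SA factor

We define *tilted eigenvalues* $\lambda_r(p)$, in which the measurements may be reweighted at entropy cost $p$. At $p=0$ they are the eigenvalues of $A^TA/K$. Theorem 4.1 is a non-asymptotic form of the following statement.

> *Put $\Lambda=\max_r\lambda_r(\log Kr)$. A random partition has $\Upsilon=(1+o(1))\,\|A\|^2/\Lambda$ whenever $\Lambda\gg\varepsilon\log\log(16Kd)$.*

No isotropy, incoherence or sparsity is assumed. To our knowledge, the leading constant for general operators was not previously known in the range $M=O(\varepsilon\log Kd)$. This range contains every case covered by (1.1).

#### 1.1.2 Eigenspectrum, local coherence and deblurring

The formula yields a bound that uses the whole eigenspectrum and recovers (1.1) up to lower-order terms. It also yields a coherence bound in which only $\lceil\log Kd\rceil$ measurements interact, rather than a whole minibatch as in [1]. For deblurring, it gives the limit of $\Upsilon$ as a variational problem for the blur kernel.

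#### 1.1.3 The method and its sources

The difficult direction is the upper bound on $M$. We show that a large eigenvalue of a minibatch is visible from one of its rows. Starting from that row, a short power iteration on a small random part of the minibatch finds a direction on which the *unused* rows are large. Those rows are still random, so a scalar large deviation bound applies with its exact exponent.

Testing on unused samples is a decoupling idea found in [18, 7], and power iterations with sampling noise are studied in [19]. Our exchange computation is in the spirit of [20]. The max–min form of $\Lambda$ is modelled on [10, 11], and the entropy constraint on the mean-field formulas of [21, 22]. The lower bound on $M$ rests on Talagrand's inequality for permutations [23].

### 1.2 Outline

Section 2 gives a motivating example, and Section 3 the definitions. Section 4 states the main theorem and its consequences, and Section 5 concludes. The proofs are in the appendices.

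## 2. A motivating example

Fix $K\ge2$, let $d\to\infty$ through multiples of $K$, and put $N=\lfloor\log d/(2\log K)\rfloor$. Let $A_1$ be a stack of $N$ copies of $I_d$. Let $A_2$ be a stack of $N$ orthogonal matrices such that distinct rows have inner product at most $d^{-1/3}$ in absolute value. Independent Haar matrices have this property with high probability.

Both operators have unit rows and satisfy $A^TA=NI_d$. No bound based on the eigenspectrum and the row norms can tell them apart. Yet we shall see that a random partition gives $\Upsilon\to1$ for $A_1$ and $\Upsilon\to K$ for $A_2$. These are the smallest and the largest possible values.

## 3. Notations and definitions

Throughout, $A\ne0$, the integer $K\ge2$ divides $n$, and $C$ denotes absolute constants. We write
$$m=\frac nK,\qquad\theta=\frac1K,\qquad h=\frac{\|A\|^2}{K},\qquad D=16Kd,\qquad\ell=\log\log D>1 .$$
The $r$-th largest eigenvalue of $A^TA$ is $\sigma_r$. For $T\subseteq[n]$ put $X_T=\sum_{i\in T}a_ia_i^T$, so that $M=\max_k\|X_{S_k}\|$. Every partition has $M\ge\max(h,\varepsilon)$, that is,
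$$\Upsilon\le\min(K,\|A\|^2/\varepsilon). \tag{3.1}$$

For $w\in[0,1]^n$ let
$$\mathrm{KL}(w)=\sum_i\mathrm{kl}(w_i),\qquad \mathrm{kl}(z)=z\log\frac z\theta+(1-z)\log\frac{1-z}{1-\theta}.$$

**Definition 3.1 (Tilted eigenvalues).** For $p\ge0$, $x\in\mathbb R^d$ and $r\in[d]$, put
$$\kappa_p(x)=\max\Big\{\sum_iw_i\langle a_i,x\rangle^2:\ w\in[0,1]^n,\ \sum_iw_i=m,\ \mathrm{KL}(w)\le p\Big\},$$
$$\lambda_r(p)=\min_{\dim V=r-1}\ \max_{x\perp V,\ \|x\|=1}\kappa_p(x).$$

Note that $\sqrt{\kappa_p}$ is a seminorm and that $\lambda_r(0)=\sigma_r/K$.

**Definition 3.2 (Predicted SA factor).**
$$\Lambda=\max_{r\in[d]}\lambda_r(\log Kr),\qquad\Upsilon_\star(A,K)=\frac{\|A\|^2}{\Lambda}.$$

Clearly $h\le\Lambda\le\|A\|^2$. The budget $\log Kr$ has a simple meaning. With $K$ minibatches and $r$ orthogonal directions there are $Kr$ trials, so a deviation of probability $1/(Kr)$ should occur.

## 4. Stochastic acceleration of a random partition

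### 4.1 The main theorem

**Theorem 4.1 (The SA factor of a random partition).** Let $\bar S$ be a uniform random partition of $[n]$ into $K$ minibatches of size $m$, and put $\xi=\varepsilon\ell/\Lambda$. With probability at least $1-(\log 16Kd)^{-3}\ge0.97$,
$$-C\xi^{1/2}\ \le\ \frac{\Upsilon_\star(A,K)}{\Upsilon(A,\bar S,K)}-1\ \le\ C(\xi^{1/3}+\xi).$$
Along any sequence of problems with $\xi\to0$, we have $\Upsilon/\Upsilon_\star\to1$ in probability.

The proof occupies Appendices A–D.

**Remark 4.2.** Since $\Lambda\ge h$, the condition $\xi\to0$ holds for every operator when $K=o(\|A\|^2/(\varepsilon\ell))$. If instead $\xi$ is bounded away from zero, the theorem gives $M=O(\varepsilon\ell)$. The random partition is then within a factor $O(\ell)$ of the ceiling (3.1).

**Remark 4.3.** A relative error of order $\sqrt{\varepsilon/\Lambda}$ is unavoidable for any deterministic prediction. Take $d=1$ and $K=2$, with half of the rows equal to $1$ and the rest equal to $0$. Then $\Lambda\asymp n$, and $M$ fluctuates on the scale $\sqrt n$.

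### 4.2 Eigenspectrum and local coherence

Define
$$\omega(y)=\max\{z\in[0,1]:\mathrm{kl}(z)\le y\},\qquad \mu=\max_{i\in[n]}\ \max_{|T|\le\lceil\log Kd\rceil}\ \sum_{j\in T}|\langle a_i,a_j\rangle| .$$

**Proposition 4.4 (Lower bounds for $\Upsilon_\star$).** For every $A$ and $K$,
$$\Lambda\le\max_{r:\,\sigma_r>0}\ \sigma_r\,\omega\Big(\frac{\varepsilon\log Kr}{\sigma_r}\Big), \tag{4.1}$$
$$\Lambda\le\big(\sqrt h+\sqrt\mu\big)^2 . \tag{4.2}$$

The proof is in Appendix E.

To compare with (1.1), suppose $\|A\|^2/\varepsilon\le K\le d$. Since $\mathrm{kl}(z)\ge z\log(Kz/e)$, the bound (4.1) shows that $\delta_\star=\Lambda/\varepsilon$ satisfies $\delta_\star\log(\delta_\star/e)\le\log Kd\le2\log d$. On the other hand, (1.1) is vacuous unless $\delta\log(\delta/e)>2\log d$. So $\delta_\star<\delta$, and Theorem 4.1 recovers the bound in (1.1) up to lower-order terms.

By (4.2), a random partition has $\Upsilon=(1-o(1))K$ as soon as $\mu+\varepsilon\ell=o(h)$.

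### 4.3 Examples

Suppose $x_1,\dots,x_{r'}$ are orthonormal and $\kappa_p(x_j)\ge z$ for all $j$. Given a subspace of dimension less than $r$, some $x_j$ has a projection of squared length at most $r/r'$ onto it. Subtracting this projection gives
$$\sqrt{\lambda_r(p)}\ge\sqrt z-\|A\|\sqrt{r/r'} . \tag{4.3}$$

**The operators of Section 2.** For both we have $\xi\le K\ell/N\to0$. For $A_2$ we have $\mu\le2$ for large $d$, so (4.2) gives $\Upsilon\to K$. For $A_1$, give weight $1$ to the $N$ copies of $e_j$ and equal weights to all other rows. This costs $N\log K+o(1)\le\frac12\log d+o(1)$. Taking $r=\lceil\sqrt d\rceil$ and $r'=d$ in (4.3) gives $\Lambda\sim N$, so $\Upsilon\to1$.

**Deblurring.** Let $\varphi\ge0$ be a compactly supported, Riemann integrable kernel on $\mathbb R^2$ with $\int\varphi=1$. The out-of-focus disc is an example. On a periodic square image with $n$ pixels, blur of width $b$ is the operator $A_{ij}=b^{-2}\varphi((i-j)/b)$.

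**Corollary 4.5 (The SA factor of deblurring).** Fix $K$. Let $b\to\infty$ and $(\log n)/b^2\to c\in(0,\infty)$. Then $\Upsilon\to1/\Theta(c)$ in probability, where
$$\Theta(c)=\sup\Big\{\int w\,(\varphi*f)^2:\ \|f\|_{L^2(\mathbb R^2)}=1,\ \ w:\mathbb R^2\to[0,1],\ \int\mathrm{kl}(w)\le c\Big\}.$$
Moreover, $\Theta(c)<1$ for every $c$.

The proof is in Appendix E. By comparison, once $c\|\varphi\|_2^2\ge\log K$, even the spectral bound (4.1) gives only $\Upsilon\ge1$.

## 5. Conclusion

The eigenspectrum of the Hessian bounds the SA factor of a random partition, but does not determine it. The tilted eigenspectrum determines it up to a factor $1+o(1)$ whenever $\xi\to0$.

We have not shown that the factor $\ell$ or the exponent $1/3$ in Theorem 4.1 is necessary. Remark 4.3 leaves room for a relative error $O(\sqrt{\varepsilon/\Lambda})$. We also do not claim that $\Lambda$ can be computed efficiently for every operator.

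## Appendix A. Known results

In all appendices we rescale so that $\varepsilon=1$, except in the proof of Corollary 4.5. We let $S$ be a uniform $m$-subset of $[n]$ and write $X=X_S$.

For $v\in[0,1]^n$, let $P_v$ be the law of a vector $\chi\in\{0,1\}^n$ with independent coordinates of means $v_i$. Write $P_v(m)=P_v(\sum_i\chi_i=m)$, and write $P_\theta$ when all $v_i=\theta$. The indicator vector of $S$ has law $P_\theta$ conditioned on $\sum_i\chi_i=m$.

**(A1)** [23, Theorem 5.1]. Let $\pi$ be a uniform permutation of $[n]$, and let $\mathcal A$ be a nonempty set of permutations. Then $\mathbb P(\mathcal A)\,\mathbb E e^{d_{\mathcal A}(\pi)^2/16}\le1$, where
$$d_{\mathcal A}(\pi)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\pi'\in\mathcal A}\sum_{i:\,\pi(i)\ne\pi'(i)}\alpha_i .$$

**(A2)** [24, Theorem 5]. If $\sum_iv_i=m$, then $P_v(m)\ge P_\theta(m)$.

**(A3)** If $w\in(0,1)^n$ and $\sum_iw_i=m$, there is $v\in(0,1)^n$ such that $P_v(\,\cdot\mid\sum_i\chi_i=m)$ has marginals $w$ [25]. This conditional law is negatively associated [26]. Multiplying all odds $v_i/(1-v_i)$ by one constant does not change it, so we may take $\sum_iv_i=m$.

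**(A4)** Stirling's formula gives $P_\theta(m)\ge1/(C\sqrt m)$. Fourier inversion gives $P_v(m)\le C\,(1+\sum_iv_i(1-v_i))^{-1/2}$.

## Appendix B. Large deviations in one direction

**Lemma B.1.** Fix $x$ with $\|x\|\le1$, and write $Z=\langle x,Xx\rangle$ and $\kappa_p=\kappa_p(x)$. For all $p,u\ge0$:

1. $\sqrt{\kappa_{p+u}}\le\sqrt{\kappa_p}+\sqrt u$.
2. $\mathbb P(Z>\kappa_p)\le C\sqrt{1+p}\;e^{-p}$.
3. $\mathbb P\big(\sqrt Z\ge\sqrt{\kappa_p}-\sqrt{2\log(p+2)}\big)\ge e^{-p-2}$.

*Proof.* Put $\tau_i=\langle a_i,x\rangle^2\in[0,1]$.

(1) The Hellinger bound $\mathrm{kl}(z)\ge(\sqrt z-\sqrt\theta)^2$ and Minkowski's inequality give
$$\langle w,\tau\rangle^{1/2}\le\sqrt{\kappa_0}+\Big(\sum_i(\sqrt{w_i}-\sqrt\theta)^2\tau_i\Big)^{1/2}\le\sqrt{\kappa_0}+\sqrt{\mathrm{KL}(w)} . \tag{B.1}$$
Since KL is convex, $p\mapsto\kappa_p$ is concave. Hence $\kappa_{p+u}-\kappa_p\le\kappa_u-\kappa_0\le2\sqrt{\kappa_pu}+u$.

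(2) We use Csiszár's projection argument [27]. Let $z$ be the least value of $Z$ above $\kappa_p$; if there is none, we are done. Let $v$ minimize KL on
$$\mathcal C=\Big\{w\in[0,1]^n:\ \sum_iw_i=m,\ \langle w,\tau\rangle\ge z\Big\}.$$
Then $I:=\mathrm{KL}(v)>p$.

For $\chi\in\mathcal C\cap\{0,1\}^n$, the derivative of KL at $v$ in the direction $\chi-v$ is nonnegative. This forces $\chi_i=v_i$ whenever $v_i\in\{0,1\}$, since otherwise the derivative is $-\infty$. The derivative then equals $\log(P_v(\chi)/P_\theta(\chi))-I$. So $P_\theta(\chi)\le e^{-I}P_v(\chi)$, and summing over $\chi$ gives
$$\mathbb P(Z>\kappa_p)\le e^{-I}P_v(m)/P_\theta(m).$$

If $\theta/4\le v_i\le3/4$, then $v_i(1-v_i)\ge\theta/16$. Otherwise, as $\theta\le1/2$, the Hellinger bound gives $\mathrm{kl}(v_i)\ge\theta/20$. Hence $m\le20\,(I+\sum_iv_i(1-v_i))$. By (A4), the probability is at most $C\sqrt{1+I}\,e^{-I}$, which decreases in $I$.

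(3) Let $w\in(0,1)^n$ be feasible for $\kappa_p$. Take $v$ and the conditional law $Q$ from (A3), and let $P$ be the law of $S$. By Gibbs' inequality and (A2), the relative entropy satisfies
$$\mathrm{Ent}(Q\|P)=\sum_i\Big(w_i\log\frac{v_i}\theta+(1-w_i)\log\frac{1-v_i}{1-\theta}\Big)+\log\frac{P_\theta(m)}{P_v(m)}\le\mathrm{KL}(w)\le p .$$

Put $z=\langle w,\tau\rangle$. Negative association gives $\mathbb E_Qe^{-\lambda Z}\le e^{-\lambda z+\lambda^2z/2}$ for $\lambda\ge0$. So the event $\mathcal E=\{Z\ge z-\sqrt{2z\log(p+2)}\}$ has $Q(\mathcal E)\ge\frac{p+1}{p+2}$.

Data processing gives $Q(\mathcal E)\log(1/P(\mathcal E))\le p+\log2$, and therefore $P(\mathcal E)\ge e^{-p-2}$. On $\mathcal E$ we have $\sqrt Z\ge\sqrt z-\sqrt{2\log(p+2)}$. Finally, let $w$ approach a maximizer along the segment from $(\theta,\dots,\theta)$. ∎

## Appendix C. Concentration and the lower bound on $M$

Let $s$ be a median of $\sqrt M$, and put $\Delta=(\sqrt M-s)_+$.

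**Lemma C.1.** Let $\gamma>0$.

1. $\mathbb Ee^{\Delta^2/16}\le2$ and $\mathbb P(|\sqrt M-s|\ge\gamma)\le4e^{-\gamma^2/16}$.
2. $K\,\mathbb P(\|X\|\ge(s+\gamma)^2)\le(e^{\gamma^2/16}-1)^{-1}$.
3. $K\sum_j\mathbb P(\langle x_j,Xx_j\rangle\ge(s+1)^2)\le16$ for every orthonormal family $(x_j)$.

*Proof.* Generate the partition by putting row $i$ in minibatch $k(i)=\lceil\pi(i)/m\rceil$. For $z\ge0$ let $\mathcal A_z=\{\sqrt M\le z\}$, and assume this set is nonempty.

Suppose that for a permutation $\pi$ there are $N\ge1$ pairs $(k,x)$ with $\|S^kAx\|\ge z+\gamma$, where the vectors attached to each $k$ are orthonormal. We claim that
$$d_{\mathcal A_z}(\pi)\ge\gamma\sqrt N. \tag{C.1}$$

Let $\alpha_i$ be the sum of $\langle a_i,x\rangle^2$ over the vectors attached to $k(i)$. Bessel's inequality gives $\alpha_i\le1$. So $\Sigma=\sum_i\alpha_i$ satisfies $\|\alpha\|_2^2\le\Sigma$, and also $\Sigma\ge N(z+\gamma)^2$. For $\pi'\in\mathcal A_z$, the indices with $\pi(i)=\pi'(i)$ contribute at most $Nz^2$ to $\Sigma$. Hence
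$$d_{\mathcal A_z}(\pi)\ge\frac{\Sigma-Nz^2}{\sqrt\Sigma}\ge\sqrt\Sigma-z\sqrt N\ge\gamma\sqrt N,$$
which proves (C.1).

Taking $N=1$ gives $d_{\mathcal A_z}\ge(\sqrt M-z)_+$. Part 1 follows from (A1) with $z=s$ and with $z=s-\gamma$.

With $z=s$, (C.1) and (A1) give $\mathbb Ee^{\gamma^2N/16}\le2$, so $\mathbb EN\le(e^{\gamma^2/16}-1)^{-1}$. For part 2, let $N$ count the minibatches with $\|S^kA\|\ge s+\gamma$. For part 3, let $N$ count the pairs $(k,x_j)$ with $\|S^kAx_j\|\ge s+1$. ∎

**Proposition C.2.** $\sqrt\Lambda\le s+C\sqrt\ell$.

*Proof.* Choose $r$ such that $\Lambda=\lambda_r(p)$ with $p=\log Kr$. If $p<5$, Lemma B.1(1) gives $\sqrt\Lambda\le\sqrt h+\sqrt5\le s+\sqrt5$.

Suppose $p\ge5$. By the definition of $\lambda_r(p)$, we can successively choose orthonormal $x_1,\dots,x_r$ with $\kappa_p(x_j)\ge\Lambda$. Parts 1 and 3 of Lemma B.1, at level $p-5$, give
$$\mathbb P\Big(\langle x_j,Xx_j\rangle^{1/2}\ge\sqrt\Lambda-\sqrt5-\sqrt{2\log p}\Big)\ge\frac{e^3}{Kr}.$$
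Since $e^3>16$, Lemma C.1(3) forces $\sqrt\Lambda-\sqrt5-\sqrt{2\log p}<s+1$. It remains to note that $\log p\le\ell$. ∎

## Appendix D. The upper bound on $M$ and the proof of Theorem 4.1

**Proposition D.1.** $s\le\sqrt\Lambda+C(\ell s)^{1/3}$.

Put
$$t=s^2,\qquad\eta=(\ell/t)^{1/3},\qquad u=\eta^2t=\ell/\eta .$$
Since $\eta s=(\ell s)^{1/3}$, the proposition is trivial when $\eta$ exceeds an absolute constant $\eta_0$. We therefore assume
$$\eta\le\eta_0\qquad\text{and}\qquad\sqrt\Lambda\le(1-10\eta)s, \tag{D.1}$$
and derive a contradiction for sufficiently small $\eta_0$. The next three lemmas are stated under this assumption. Note that $1/\eta\le u\le t$ and $h\le\Lambda\le(1-3\eta)t$.

### D.1 A fixed direction is unlikely to be large

**Lemma D.2.** There is a deterministic matrix $B\succeq0$ with $\operatorname{tr}B\le CK^{-1}t^2e^{3\ell-u}$ such that, for every unit vector $y$,
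$$\mathbb P\big(\langle y,Xy\rangle>(1-12\eta)t\big)\le\langle y,By\rangle .$$

*Proof.* Let $r$ range over the powers of two in $[1,d]$. Let $P_r$ be the orthogonal projection onto a subspace attaining the minimum in $\lambda_r(\log Kr)$. Put
$$R=\sqrt\Lambda+\sqrt{\log D},\qquad B_0=\frac2dI+2R^2\sum_r\frac{P_r}r .$$
Then $\operatorname{tr}B_0\le2+2R^2(1+\log_2d)\le Cte^{2\ell}$.

Given $y$, take the largest $r$ with $\|P_ry\|\le1/R$. It exists because $P_1=0$. Either $2r>d$ or $\|P_{2r}y\|>1/R$, and in both cases $1/r\le\langle y,B_0y\rangle$.

By (B.1), the seminorm $\sqrt{\kappa_{\log Kr}}$ is at most $R\|\cdot\|$. Splitting $y=(y-P_ry)+P_ry$ and using Lemma B.1(1), we get
$$\sqrt{\kappa_{\log(Kr)+u}(y)}\le\sqrt\Lambda+1+\sqrt u\le\sqrt\Lambda+2\eta s\le(1-8\eta)s .$$
For small $\eta$ we have $(1-8\eta)^2\le1-12\eta$. So Lemma B.1(2) bounds the probability by $C\sqrt{te^\ell}\,e^{-u}/(Kr)$. Take $B=C\sqrt{te^\ell}\,e^{-u}B_0/K$. ∎

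### D.2 A large eigenvalue is visible from one row

Let $\Pi$ be the spectral projection of $X$ for the interval $((1-2\eta)t,\infty)$. Let $\mathcal R$ be the event that $\|\Pi a_i\|^2\ge e^{-\ell}$ for some $i\in S$. Call $S$ *good* if $\mathcal R$ holds and $\|X\|\le(1+\eta)t$.

**Lemma D.3.** $\mathbb P(S\text{ is good})\ge\eta/(16K)$.

*Proof.* Put $\beta=\eta e^\ell/4$, $t_1=(1-\eta)t$ and $\zeta=de^{-\beta\eta t}=dD^{-u/4}$. For $T\subseteq[n]$ define
$$W(T)=\big(e^{\beta t}+\operatorname{tr}e^{\beta X_T}\big)^{-1},\qquad\phi(T)=W(T)\operatorname{tr}e^{\beta X_T}\in[0,1].$$
As $T$ grows, $W$ decreases and $\phi$ increases. Eigenvalues below $t_1$ contribute at most $\zeta$ to $\phi$, so
$$W(T)\operatorname{tr}(X_Te^{\beta X_T})\ge t_1(\phi(T)-\zeta). \tag{D.2}$$

*Step 1: removing one row.* For $i\in S$ put
$$g_i(z)=\langle a_i,e^{zX}a_i\rangle,\qquad g_i^-(z)=\langle a_i,e^{zX_{S\setminus i}}a_i\rangle.$$
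Duhamel's formula gives $g_i(z)-g_i^-(z)=\int_0^zg_i(z')g_i^-(z-z')\,dz'$. In particular $g_i^-\le g_i$ on $[0,\infty)$.

Let $\nu_i$ be the spectral measure of $X$ at $a_i$. Its mass is $\|a_i\|^2\le1$. Replacing $g_i^-$ by $g_i$ in the integral gives
$$g_i(\beta)-g_i^-(\beta)\le2\int e^{\beta\lambda}\int_{\lambda'\le\lambda}\min\Big(\beta,\frac1{\lambda-\lambda'}\Big)\,d\nu_i(\lambda')\,d\nu_i(\lambda).$$

Suppose $\mathcal R$ fails. For $\lambda\ge t_1$, split the inner integral at $(1-2\eta)t$. This bounds it by $\beta e^{-\ell}+1/(\eta t)\le\eta/2$. For $\lambda<t_1$, bound it by $\beta$. We obtain
$$(1-\eta)g_i(\beta)\le g_i^-(\beta)+2\beta e^{\beta t_1}\|a_i\|^2 .$$

Sum over $i\in S$, multiply by $W(S)1_{\mathcal R^c}$, and take expectations. We have $\sum_ig_i(\beta)=\operatorname{tr}(Xe^{\beta X})$ and $\mathbb E\operatorname{tr}X\le dt$. Together with (D.2), this gives
$$(1-\eta)t_1\big(\mathbb E\phi(S)-\mathbb P(\mathcal R)-\zeta\big)\le\mathbb E\sum_{i\in S}W(S\setminus i)\,g_i^-(\beta)+2\beta t\zeta . \tag{D.3}$$

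*Step 2: exchange.* Let $S'$ be a uniform $(m-1)$-subset of $[n]$. The expectation on the right of (D.3) equals
$$\frac m{n-m+1}\,\mathbb E\Big[W(S')\operatorname{tr}\big((A^TA-X_{S'})e^{\beta X_{S'}}\big)\Big].$$
The integrand is nonnegative, and the prefactor is at most $1/(K-1)$. By (D.2), the inequality $t_1\ge h$ and the monotonicity of $\phi$, the expression is at most
$$\frac{(Kh-t_1)\,\mathbb E\phi(S')+t_1\zeta}{K-1}\le h\,\mathbb E\phi(S)+t\zeta .$$
Since $(1-\eta)t_1-h\ge\eta t$, inequality (D.3) yields
$$\eta\,\mathbb E\phi(S)\le\mathbb P(\mathcal R)+2(1+\beta)\zeta .$$

*Step 3: conclusion.* We have $\phi(S)\ge1/2$ when $\|X\|\ge t$. This event has probability at least $1/(2K)$, because $\mathbb P(M\ge t)\ge1/2$. Also, for small $\eta$,
$$2(1+\beta)\zeta\le\frac{D^{2-u/4}}{8K}\le\frac\eta{8K}.$$
Hence $\mathbb P(\mathcal R)\ge\eta/(8K)$. Finally, Lemma C.1(2) with $\gamma=\eta s/3$ gives
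$$\mathbb P(\|X\|>(1+\eta)t)\le\frac1{K(e^{u/144}-1)}\le\frac\eta{16K}.\qquad∎$$

### D.3 A subsampled power iteration

Put $q=1/(\eta t)$ and $J=\lceil u\rceil$. Given $S$, let $U_1,\dots,U_J$ be independent random subsets of $S$, each containing every element independently with probability $q$. Define
$$\widehat X_l=q^{-1}X_{U_l},\qquad G_j=\widehat X_j\cdots\widehat X_1,\qquad G_0=I .$$

Write $\mathbb E_U$ for expectation with $S$ fixed. Then $\mathbb E_U\widehat X_l=X$. For a fixed vector $y$, computing the variance gives
$$\mathbb E_U\|\widehat X_ly\|^2\le\|Xy\|^2+q^{-1}\langle y,Xy\rangle\le(\|X\|+\eta t)\langle y,Xy\rangle . \tag{D.4}$$

For $i\in S$ and $0\le j<J$, the vector $Y=G_ja_i$ uses only the rows in $U=\{i\}\cup U_1\cup\dots\cup U_j$. Define
$$\mathcal T_{i,j}=\big\{\langle Y,X_{S\setminus U}Y\rangle>(1-12\eta)t\|Y\|^2\big\},\qquad \Psi=\sum_{j=0}^{J-1}t^{-2j}\sum_{i\in S}\|G_ja_i\|^2\,1_{\mathcal T_{i,j}} .$$

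**Lemma D.4.** If $S$ is good, then $\mathbb E_U\Psi\ge e^{-6\ell}/13$.

*Proof.* We choose the starting row and the number of steps that give the fastest growth. Put
$$\rho=\max_{k\in S,\ 1\le l\le J}\big(\mathbb E_U\|G_la_k\|^2\big)^{1/l}.$$
Thus $\mathbb E_U\|G_la_k\|^2\le\rho^l$ for all $k\in S$ and $0\le l\le J$.

For a row $k$ witnessing $\mathcal R$, Jensen's inequality gives
$$\rho^J\ge\|X^Ja_k\|^2\ge e^{-\ell}((1-2\eta)t)^{2J}.$$
Since $\ell/J\le\eta$, it follows that $\rho\ge(1-5\eta)t^2$.

Let the maximum be attained at $(k,l)=(i,j+1)$, and put $Y=G_ja_i$. By (D.4), $\rho^{j+1}\le(1+2\eta)t\,\mathbb E_U\langle Y,XY\rangle$. Hence
$$\mathbb E_U\langle Y,XY\rangle\ge(1-7\eta)t\rho^j . \tag{D.5}$$

Next we show that the used rows contribute little. For $1\le l\le j$ and $k\in S$, let $Y^{k,l}$ be $Y$ computed with $U_l\cup\{k\}$ in place of $U_l$. The difference $Y^{k,l}-Y$ is either zero or
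$$q^{-1}\langle a_k,G_{l-1}a_i\rangle\;\widehat X_j\cdots\widehat X_{l+1}a_k .$$
The scalar factor is independent of the vector $\widehat X_j\cdots\widehat X_{l+1}a_k$, whose mean squared norm is at most $\rho^{j-l}$. Therefore
$$\begin{aligned}\mathbb E_U\langle Y,X_{U_l}Y\rangle&=q\sum_{k\in S}\mathbb E_U\langle a_k,Y^{k,l}\rangle^2\\&\le2q\,\mathbb E_U\langle Y,XY\rangle+2q^{-1}\rho^{j-l}\,\mathbb E_U\langle G_{l-1}a_i,XG_{l-1}a_i\rangle\\&\le2q\|X\|\rho^j\Big(1+\frac{\eta^2t^2}\rho\Big)\le3qt\rho^j .\end{aligned}$$

We have $jq\le uq=\eta$. The starting row contributes $\mathbb E_U\langle a_i,Y\rangle^2\le\rho^j\le\eta t\rho^j$. Subtracting all these contributions from (D.5) gives
$$\mathbb E_U\langle Y,X_{S\setminus U}Y\rangle\ge(1-11\eta)t\rho^j .$$

Since $\|X\|\le(1+\eta)t$, the left side is at most $(1-12\eta)t\rho^j+13\eta t\,\mathbb E_U[\|Y\|^21_{\mathcal T_{i,j}}]$. Thus
$$t^{-2j}\,\mathbb E_U[\|Y\|^21_{\mathcal T_{i,j}}]\ge\frac{(1-5\eta)^j}{13}\ge\frac{e^{-6\ell}}{13}.\qquad∎$$

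### D.4 The proof of Proposition D.1

Lemmas D.3 and D.4, with $\eta\ge1/t$, give
$$\mathbb E\Psi\ge\frac{e^{-6\ell}}{208\,Kt}. \tag{D.6}$$

We now bound $\mathbb E\Psi$ from above. Fix $i\in[n]$ and $j<J$. Condition on $i\in S$ and on $U_1,\dots,U_j$, which determines $Y=G_ja_i$. These data have the same likelihood for every $m$-set $S\supseteq U$. So $S\setminus U$ is conditionally a uniform $(m-|U|)$-subset of $[n]\setminus U$.

Such a set can be produced from a fresh uniform $m$-subset of $[n]$, by deleting its elements in $U$ and then deleting further random elements. Deleting rows only decreases the quadratic form. By Lemma D.2, the conditional expectation of $\|Y\|^21_{\mathcal T_{i,j}}$ is therefore at most $\langle Y,BY\rangle$. Summing over $i$ and $j$,
$$\mathbb E\Psi\le\sum_{j<J}t^{-2j}\,\mathbb E\operatorname{tr}(BG_jXG_j^T).$$

Given $S$, the matrices $G_j^T$ and $G_j$ have the same law. Diagonalizing $B$ and iterating (D.4) gives
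$$\mathbb E_U\operatorname{tr}(BG_jXG_j^T)\le(\operatorname{tr}B)\,(\|X\|+\eta t)^{2j+1}.$$

Realize $S$ as the minibatch $S_1$. Then $\|X\|+\eta t\le t\,e^{\eta+2\Delta/s}$. We also have $2j+1\le3u$ and
$$3u\Big(\eta+\frac{2\Delta}s\Big)\le3\ell+\frac{\Delta^2}{16}+\frac{144u^2}t=3\ell+\frac{\Delta^2}{16}+144\eta\ell .$$
By Lemma C.1(1), it follows that $t^{-2j}\,\mathbb E(\|X\|+\eta t)^{2j+1}\le2te^{4\ell}$. Since $J\le2t$, we obtain
$$\mathbb E\Psi\le CK^{-1}t^4e^{7\ell-u}.$$

Comparing with (D.6) gives $e^u\le Ct^5e^{13\ell}$. Substitute $u=\ell/\eta$ and $t=\ell/\eta^3$, take logarithms, and divide by $\ell$. The result is
$$1/\eta\le C+15\log(1/\eta),$$
which is false for small $\eta$. So (D.1) is impossible. ∎

### D.5 The proof of Theorem 4.1

If $s>2\sqrt\Lambda$, Proposition D.1 gives $s\le C\sqrt\ell$. Otherwise it gives $s\le\sqrt\Lambda+C\ell^{1/3}\Lambda^{1/6}$. Together with Proposition C.2,
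$$1-C\xi^{1/2}\le s/\sqrt\Lambda\le1+C(\xi^{1/3}+\xi^{1/2}).$$

By Lemma C.1(1), $|\sqrt M-s|\le9\sqrt\ell$ with probability at least $1-4e^{-5\ell}\ge1-e^{-3\ell}$. On this event $\sqrt{M/\Lambda}$ obeys the same bounds, with a larger $C$. Squaring and using $\Upsilon_\star/\Upsilon=M/\Lambda$ proves the stated inequalities.

If $\xi\to0$, then $\Lambda\to\infty$ and $s/\sqrt\Lambda\to1$. Lemma C.1(1) then gives convergence in probability. ∎

## Appendix E. The proofs of Proposition 4.4 and Corollary 4.5

**Proof of Proposition 4.4.** Let $x$ be a unit vector, let $\tau_i=\langle a_i,x\rangle^2\le1$, and let $w$ be feasible for $\kappa_p$, where $p=\log Kr$.

Suppose $x$ is orthogonal to the first $r-1$ eigenvectors of $A^TA$. Then $\Sigma=\sum_i\tau_i\le\sigma_r$, and we may assume $\Sigma>0$. Jensen's inequality gives
$$\Sigma\,\mathrm{kl}(\langle w,\tau\rangle/\Sigma)\le\sum_i\tau_i\,\mathrm{kl}(w_i)\le p.$$
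Hence $\langle w,\tau\rangle\le\Sigma\,\omega(p/\Sigma)\le\sigma_r\,\omega(p/\sigma_r)$, because $\omega$ is concave and nonnegative. This proves (4.1).

For (4.2), use the first inequality in (B.1). The weights $(\sqrt{w_i}-\sqrt\theta)^2$ lie in $[0,1]$ and sum to at most $\log Kd$. Their inner product with $\tau$ is therefore at most $\max_{|T|\le\lceil\log Kd\rceil}\|X_T\|$. Gershgorin's theorem for the Gram matrix of the rows in $T$ bounds this by $\mu$. ∎

**Proof of Corollary 4.5.** Identify images isometrically with step functions on a torus of side $\sqrt n/b$, with cells of side $1/b$. By Riemann integrability and Schur's test, $A$ differs from convolution with $\varphi$ by $o(1)$ in operator norm. So $\|A\|\to1$ and $\varepsilon=O(b^{-2})$, whence $\xi\to0$. By Theorem 4.1, it suffices to prove $\Lambda\to\Theta(c)$.

Let the unit vector $x$ correspond to $f$, and view $w$ as a step function with values $w_i$. Then, uniformly in $w$ and $x$,
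$$\sum_iw_i\langle a_i,x\rangle^2=\int w(\varphi*f)^2+o(1),\qquad\mathrm{KL}(w)=b^2\int\mathrm{kl}(w).$$
Mixing $w$ with the constant $\theta$ shows that $\Theta(c')\ge(c'/c)\Theta(c)$ for $c'<c$. So the nondecreasing function $\Theta$ is continuous on $(0,\infty)$.

*Upper bound.* We have $\Lambda\le\lambda_1(\log Kn)$; take a pair $(w,f)$ attaining the right side. The side of the torus tends to infinity. By averaging, we can cut it along two circles whose neighbourhoods, of any fixed width, carry $o(1)$ of $\|f\|_2^2$. Choose this width larger than the radius of the support of $\varphi$. Delete that part of $f$, unfold the torus into the plane, and extend $w$ by $\theta$. This gives $\Lambda\le\Theta(c)+o(1)$.

*Lower bound.* Fix $c'<c$ and a feasible pair $(w,f)$ for $\Theta(c')$, with value $z$. By truncation, it suffices to consider pairs in which $f$ and $w-\theta$ have compact support.

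Average $w$ and $f$ over cells and renormalize $f$. This does not increase the entropy, and it changes the value by $o(1)$. Restore $\sum_iw_i=m$ by shifting all the remaining weights by $O(b^2/n)$, at entropy cost $o(1)$.

The resulting vector has $r'\asymp n/b^2$ translates with disjoint supports. Take $r=\lceil r'/\log n\rceil$, so that $\log Kr\sim cb^2$. Then (4.3) gives $\Lambda\ge z-o(1)$. Letting $z\to\Theta(c')$ and $c'\to c$ proves $\Lambda\to\Theta(c)$.

*Strict inequality.* Suppose feasible pairs $(w_j,f_j)$ had values tending to $1$. Then $\|\varphi*f_j\|_2\to1$. Outside any neighbourhood of the origin, $|\hat\varphi|$ is bounded away from $1$, so $\hat f_j$ concentrates at the origin. Cauchy–Schwarz then gives $\|\varphi*f_j\|_\infty\le\int|\hat\varphi\hat f_j|\to0$. As in (B.1), the values are at most $(\sqrt\theta+\sqrt c\,\|\varphi*f_j\|_\infty)^2\to\theta<1$, a contradiction. ∎
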